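\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Cond}{Condition}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Algor}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\vep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Rate and Size Accuracy of the\\ Linear Process Bootstrap Unit Root Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zou and Politis proved that the linear process bootstrap consistently estimates the null distribution of the Phillips-Perron statistics. This paper finds the rate of convergence and the limit law of the error, and shows that a suitable bandwidth makes the rate minimax optimal. The size of the test converges faster than the bootstrap distribution: under moving average noise, or non-linear noise with geometrically decaying dependence, the size error is $O(n^{-1+\vep})$ for every $\vep>0$, at all levels but one. The statistics are not pivotal, and no Cram\'er condition is imposed. The proofs rest on a Berry-Esseen theorem for unit root statistics under physical dependence.
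\end{abstract}

\section{Introduction}
The Phillips-Perron (PP) test \cite{P87,PP88} often rejects too frequently under Moving Average (MA) noise. Zou and Politis \cite{ZP} therefore calibrate it with the Linear Process Bootstrap (LPB) of McMurry and Politis \cite{MP}. Their main theorem says that the Kolmogorov distance $\Delta_n$ between the bootstrap distribution and the null distribution is $o_p(1)$. Consistency is also known for the sieve \cite{CP}, block \cite{PaP} and dependent wild \cite{RS} bootstrap tests. Consistency alone does not tell how large the size distortion is. Park \cite{Park} obtains higher order accuracy, for pivotal statistics in a finite order autoregression with i.i.d.\ innovations. We know of no sharp rate for a bootstrap unit root test under nonparametric, non-linear noise.

More is known about sums. Under physical dependence, Jirak proves Berry-Esseen bounds for real \cite{J16}, Hilbert space valued \cite{J18} and studentized \cite{J25} sums; see \cite{CLZ,Stud} for recent sharper results on studentized sums. In \cite{J25}, and in the Gaussian location model \cite{SPJ}, the standard deviation of the long-run variance estimator does not determine the size error. These results do not cover unit root statistics, which are non-linear in the whole partial sum path, or bootstrap critical values for them.

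We obtain three improvements of the theorem of \cite{ZP}. Let $l$ be the bandwidth and $b_l$ the sum of the absolute autocovariances beyond lag $l$. First, consistency needs only $l=o_p(n^{1/2})$ and $b_l=o_p(1)$, in place of $ln^{-1/2}+b_l=O(n^{-1/4})$. Second, under four moments and polynomially decaying dependence,
\[
\Delta_n=O_p\big((l/n)^{1/2}+b_l\big).
\]
When the first term dominates we find the limit law of $\Delta_n$, and when the terms are balanced no method has a better rate. Third, under eight moments, $(l/n)^{1/2}$ drops out of the size error, which can be almost as small as $1/n$.

Section \ref{sec:PP} gives the assumptions and the Berry-Esseen theorem. Section \ref{sec:LPB} gives the results on the bootstrap, and Section \ref{sec:ex} applies them to examples. Proofs are in the Appendix.

\section{Phillips-Perron Test}\label{sec:PP}
We observe $Y_0,\dots,Y_n$ from $Y_t=\phi Y_{t-1}+V_t$. Under $H_0$, $\phi=1$ and $Y_0=0$. Under $H_1$, $|\phi|<1$, $\{Y_t\}$ is stationary, and, as in \cite{ZP}, $V_t$ is the prediction error, so $E(Y_{t-1}V_t)=0$. In both cases $P^{H_0}$ refers to the unit root process driven by $\{V_t\}$.

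Let $V_t=g(\dots,\eta_{t-1},\eta_t)$ with i.i.d.\ $\eta_t$, and let $V_t'$ be obtained by replacing $\eta_0$ with an independent copy. The physical dependence measure of Wu \cite{Wu} is $\delta_p(t)=\|V_t-V_t'\|_p$. Write
\[
\gamma(h)=E(V_tV_{t-h}),\quad f(\omega)=\sum_{h\in\mathbb Z}\gamma(h)e^{\ii h\omega},\quad \sigma^2=f(0),\quad \theta=\frac{\gamma(0)}{\sigma^2},\quad b_l=\sum_{h>l}|\gamma(h)|.
\]
\begin{Assump}\label{A1}
$EV_t=0$, $EV_t^4<\infty$, $\sum_{t\ge0}\delta_4(t)<\infty$, and $\min_\omega f(\omega)>0$.
\end{Assump}
\begin{Assump}\label{A2}
Assumption \ref{A1} holds and, for some $\beta>1$ and $K\ge4$, $f\ge1/K$ and $\sum_{t\ge j}\delta_4(t)\le K(1+j)^{-\beta}$ for all $j\ge0$. We denote this class of noises by $\mathcal P(\beta,K)$.
\end{Assump}
Positivity of $f$ makes explicit the invertibility assumed in \cite{ZP}, whose proofs use a bounded inverse autocovariance matrix.

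Let $\hat\phi$ be the least squares estimator and $\hat V_t=Y_t-\hat\phi Y_{t-1}$. Throughout, $T$ is either $n(\hat\phi-1)$, in which case we set $\iota=1$, or the t-statistic for $\phi=1$, in which case we set $\iota=1/2$. A statistic with zero denominator is set to zero. Let $W$ be a standard Brownian motion, $J=\int_0^1W^2$, and
\[
F_\theta(x)=P\Big(\frac{W(1)^2-\theta}{2J^{\iota}\theta^{1-\iota}}\le x\Big).
\]
Under Assumption \ref{A1}, the invariance principle of \cite{Wu}, the ergodic theorem and P\'olya's theorem give, as in \cite{P87},
\begin{equation}\label{eq:weak}
\sup_x|P^{H_0}(T\le x)-F_\theta(x)|\to0 .
\end{equation}
Our first result quantifies this convergence.
\begin{Theo}\label{th:BE}
Uniformly over $\mathcal P(\beta,K)$, for all fixed $x_0>0$ and $\vep>0$,
\[
\sup_x|P^{H_0}(T\le x)-F_\theta(x)|=O(n^{-1/2}),\qquad
\sup_{|x|\ge x_0}|P^{H_0}(T\le x)-F_\theta(x)|=O(n^{\vep-\beta/(\beta+1)}).
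\]
\end{Theo}
The first rate cannot be improved. If the $V_t$ are independent random signs and $n$ is a square, $T$ has an atom of order $n^{-1/2}$ at zero.

\section{Linear Process Bootstrap Unit Root Test}\label{sec:LPB}
We study the procedure of \cite{ZP} without modification, with the exact bootstrap distribution in place of its Monte Carlo approximation. Let $\kappa$ be an even kernel with $|\kappa|\le1$, $\kappa=1$ on $[-1,1]$, and $\kappa=0$ outside $[-c_\kappa,c_\kappa]$. Put
\[
\hat\gamma(h)=n^{-1}\sum_{t=|h|+1}^n\hat V_t\hat V_{t-|h|},\qquad \hat r(h)=\kappa(h/l)\hat\gamma(h),\qquad \hat\theta=\hat r(0)\Big/\sum_h\hat r(h).
\]
Let $P^*$ be probability given the data.
\begin{Algor}[\cite{MP,ZP}]\label{alg}\leavevmode\\
Step 1: form $[\hat r(s-t)]_{s,t=1}^n$ and raise its eigenvalues to at least $\hat\gamma(0)/n$. Let $\hat L$ be the lower Cholesky factor of the result.\\
Step 2: center the residual vector to get $\check V$, and compute $\hat\xi=\hat L^{-1}\check V$.\\
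Step 3: standardize the entries of $\hat\xi$ to mean zero and variance one, and draw $\xi_1^*,\dots,\xi_n^*$ from them with replacement.\\
Step 4: compute the statistic $T^*$ from the partial sums of $V^*=\hat L\xi^*$.\\
Step 5: reject $H_0$ at level $\alpha$ if $P^*(T^*<T)<\alpha$.
\end{Algor}
\begin{Cond}\label{C}
The integer $l\ge1$, which may depend on the data, satisfies $l=o_p(n^{1/2})$ and $b_l=o_p(1)$.
\end{Cond}
The bootstrap counterpart of Theorem \ref{th:BE} needs no rate of decay of the dependence.
\begin{Lemma}\label{le:boot}
Under Assumption \ref{A1} and Condition \ref{C}, under $H_0$ and under $H_1$, for every $\vep>0$,
\[
\sup_x|P^*(T^*\le x)-F_{\hat\theta}(x)|=O_p(n^{-1/2}+n^{\vep-1}l).
\]
\end{Lemma}
Now let $\Delta_n=\sup_x|P^*(T^*\le x)-P^{H_0}(T\le x)|$ and $c(\theta)=\sup_x|\theta\,\partial_\theta F_\theta(x)|$. By Lemma \ref{le:F} below, $0<c(\theta)<\infty$.
\begin{Theo}\label{th:rate}
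Let Assumption \ref{A1} and Condition \ref{C} hold. The following are true under $H_0$ and under $H_1$.
\begin{itemize}
\item[(i)] $\Delta_n=o_p(1)$.
\item[(ii)] If Assumption \ref{A2} holds and $l$ is non-random, then $\Delta_n=O_p((l/n)^{1/2}+b_l)$.
\item[(iii)] If in addition $\kappa$ is Lipschitz, $l\to\infty$ and $b_l=o((l/n)^{1/2})$, then
\[
(n/l)^{1/2}\Delta_n\Rightarrow c(\theta)\Big(2\int\kappa^2\Big)^{1/2}|N(0,1)|.
\]
\end{itemize}
\end{Theo}
\begin{Remark}
Part (i) contains the main theorem of \cite{ZP}, which also assumes $\sum h|\gamma(h)|<\infty$, $l=O(n^{1/4})$ and $b_l=O(n^{-1/4})$. For comparison, the multivariate sample mean result of \cite{JP} assumes $l\log^2n=o(n^{1/2})$.
\end{Remark}
The rate in part (ii) is the best possible among all estimators of the null distribution.
\begin{Theo}\label{th:minimax}
Let $a_n=n^{-\beta/(2\beta+1)}$. With $l=\lceil n^{1/(2\beta+1)}\rceil$,
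\[
\lim_{C\to\infty}\limsup_n\sup_{\mathcal P(\beta,K)}P^{H_0}(\Delta_n>Ca_n)=0.
\]
Conversely, there is $c>0$ such that, with the infimum over all estimators $\hat F$ based on $Y_0,\dots,Y_n$,
\[
\liminf_n\inf_{\hat F}\sup_{\mathcal P(\beta,K)}P^{H_0}\Big(\sup_x|\hat F(x)-P^{H_0}(T\le x)|\ge ca_n\Big)\ge\frac14 .
\]
\end{Theo}
This lower bound does not limit the accuracy of the size. Let $q(\theta)=F_\theta^{-1}(\alpha)$ and $\theta_l=\gamma(0)/\sum_h\kappa(h/l)\gamma(h)$.
\begin{Theo}\label{th:size}
Let Assumption \ref{A2} hold, and let $E|V_t|^p<\infty$ and $\sum_t\delta_p(t)<\infty$ for some $p\ge8$. Let $\kappa$ be Lipschitz, and let $l$ be non-random with $b_l\to0$ and $l=O(n^{(p-4)/(2p-4)})$. Fix $\alpha\in(0,1)$ with $\alpha\ne P(\chi_1^2\le\theta)$. Then for every $\vep>0$,
\[
P^{H_0}(\text{reject})=F_\theta(q(\theta_l))+O\big(n^{\vep}\{l/n+n^{-\beta/(\beta+1)}\}\big),\qquad F_\theta(q(\theta_l))=\alpha+O(b_l).
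\]
\end{Theo}
\begin{Remark}\label{re:size}
Assumption \ref{A2} gives $b_l=O(l^{-\beta})$. If $p\ge\max\{8,4\beta/(\beta-1)\}$, the choice $l\asymp n^{1/(\beta+1)}$ thus gives size error $O(n^{\vep-\beta/(\beta+1)})$, which is $o(n^{-1/2})$ for small $\vep$. If $\delta_8(t)$ decays geometrically, $l\asymp\log^2n$ gives size error $O(n^{\vep-1})$. The excluded level is the one whose limiting critical value is zero.
\end{Remark}
Finally we consider the bandwidth rule used in \cite{ZP}.
\begin{Algor}[\cite{Pol}]\label{alg:l}
Fix $c>0$ and integers $K_n\to\infty$ with $K_n=o(\log n)$. Take the least $l\ge1$ for which $\max_{1\le k\le K_n}|\hat\gamma(l+k)|<c\,\hat\gamma(0)(\log n/n)^{1/2}$.
\end{Algor}
\begin{Theo}\label{th:adapt}
Choose $l$ by Algorithm \ref{alg:l}. If Assumption \ref{A1} holds and $\sum h|\gamma(h)|<\infty$, then $\Delta_n=o_p(1)$. If Assumption \ref{A2} holds and $\gamma(h)=0$ for all large $h$, then $\Delta_n=O_p(n^{-1/2})$.
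\end{Theo}
The first claim avoids the extra moment, decay and monotonicity conditions of \cite{ZP}. We do ask that $K_n\to\infty$, since with bounded $K_n$ the rule can stop in a gap between non-zero autocovariances.

\section{Examples}\label{sec:ex}
The simulation in \cite{ZP} uses six noises with Gaussian innovations: i.i.d.\ noise, MA(1) and AR(1) noises with coefficients $\pm0.5$, and the ARCH noise $V_t=\eta_t(10^{-6}+V_{t-1}^2/4)^{1/2}$. All have $f>0$ and geometrically decaying $\delta_8$. For the ARCH noise this holds because the recursion has Lipschitz constant $|\eta_t|/2$, and $E(|\eta_t|/2)^8=105/256<1$. All have $\theta\ge1/3$, so the excluded level exceeds $0.4$.

With the trapezoid kernel and $l\asymp\log^2n$, the 5\% test therefore has size $0.05+O(n^{\vep-1})$ in all six cases. For the four noises other than AR(1), any fixed $l$ gives the same order, and Algorithm \ref{alg:l} gives $\Delta_n=O_p(n^{-1/2})$.

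\section{Conclusion}
LPB estimates the null distribution of the PP statistics at the minimax rate, and the size of the resulting test converges faster still. Several questions remain. We do not claim that the remainder in Theorem \ref{th:size} is sharp, and that theorem does not cover random bandwidths. Our constants depend on $\min f$, so MA roots drifting to the unit circle are not covered. The proof of Theorem \ref{th:size} also applies to the critical value $q(\hat\theta)$, and ranking that test against LPB would require a finer expansion.

\section{Appendix}
We treat the noise and the bootstrap noise together. Let $\eta_i$, $i\in\mathbb Z$, be independent. An \emph{array} is a collection of centered variables $X_1,\dots,X_n$, where $X_t$ is a function of $(\eta_i)_{i\le t}$. Let $E_I$ integrate out $(\eta_i)_{i\in I}$, and let $\Pi_i=E_{(i,\infty)}-E_{[i,\infty)}$ be the martingale projections. Put
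\[
d_p(j)=\max_t\|X_t-E_{\{t-j\}}X_t\|_p,\quad \Theta_p(m)=\sum_{j>m}d_p(j),\quad X_t^{(m)}=E(X_t\mid\eta_{t-m},\dots,\eta_t),
\]
with $\Theta=\Theta_4$ and $X_t^{(-1)}=0$. Passing from $X$ to $X^{(m)}$ does not increase $d_p$. For $X=V$ we have $d_p\le\delta_p$.

Fix $\beta>1$, a constant $K_1$, and an integer $m$ with $n^{1/(\beta+1)}\le m\le K_1n^{1/2}$. Write $\rho=m/n$. The array is \emph{regular} if:
\begin{itemize}
\item[(R1)] $\Theta(-1)\le K_1$, and $\Theta(j)\le K_1j^{-\beta}$ for $j\ge m$;
\item[(R2)] $EX_sX_t=r(s-t)$ for an even sequence $r$ with $\sum|h\,r(h)|\le K_1m$, and both $r(0)$ and $\sigma_r^2=\sum r(h)$ lie in $[1/K_1,K_1]$;
\item[(R3)] $\|\Pi_i\sum_tX_t\|_2\ge1/K_1$ for $n/4\le i\le3n/4$.
\end{itemize}
Let $Z(v)=n^{-1/2}\sum_{t\le nv}X_t$. We view $Z$ in the Hilbert space with norm $|z|^2=z(1)^2+\int_0^1z^2$. For vectors, $|\cdot|$ is the Euclidean norm. Define
\[
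S=Z(1),\quad D=\int_0^1Z^2,\quad G=n^{-1}\sum_tX_t^2,\quad H=n^{-1}\sum_{s,t}\kappa\Big(\frac{s-t}l\Big)X_sX_t .
\]
Let $U=(G,H)$ and $(S_0,D_0)=(\sigma_rW(1),\sigma_r^2J)$. In statements about $U$, $\kappa$ is Lipschitz and $l$ is non-random with $c_\kappa l\le m$. The second coordinate of $U$ is needed only for Theorem \ref{th:size}, and is dropped in all other applications.

Let $T$ be computed from the partial sums of $X$, and let $T_\circ=(S^2-G)/(2D^\iota G^{1-\iota})$. Least squares algebra gives
\begin{equation}\label{eq:T}
T=T_\circ\quad(\iota=1),\qquad T=T_\circ\{(n-1)/(n-T_\circ^2)\}^{1/2}\quad(\iota=1/2).
\end{equation}

Let $\nu=n^\vep$ with $\vep>0$ sufficiently small, and let $n$ be large. Constants $c,C$ may depend on $\vep,\beta,K_1,\kappa$ and the order of the moments, but not otherwise on the array. We write $x\preceq y$ if $|x|\le C\nu^Ay$, where $A$ does not depend on $\vep$. Since $\vep$ is arbitrary, $\nu^A$ can be renamed $n^\vep$ in final statements. A function is \emph{tame} if it and its derivatives up to order seven are uniformly $\preceq1$. Finally, let
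\[
\cE=\{|S|\le\nu,\ 1/\nu<D\le\nu,\ |U-EU|\le1/\nu\}.
\]
We first deduce the main results from Lemmas \ref{le:mom}--\ref{le:res}, which are proved afterwards.

\begin{proof}[Proof of Theorem \ref{th:BE}]
We check that $V$ is regular for every admissible $m$. (R1) is immediate. The $\Pi_i$ are orthogonal and $\|\Pi_0V_j\|_2\le\delta_4(j)$. Hence, for $h\ge0$, $\gamma(h)=\sum_{j\ge0}E(\Pi_0V_j\,\Pi_0V_{j+h})$. This gives $b_l\le K^2(1+l)^{-\beta}$, so $\sum h|\gamma(h)|\le C$ and (R2) holds. It also gives $\|\sum_{j\ge0}\Pi_0V_j\|_2=\sigma$, so $\|\Pi_i\sum_{t=1}^nV_t\|_2\ge\sigma-\Theta(n-i)$ and (R3) holds. Now apply Lemma \ref{le:prob}(c) with $m=\lceil n^{1/(\beta+1)}\rceil$, and note that $\beta/(\beta+1)>1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:boot}]
Choose a non-random $\bar l=o(n^{1/2})$ with $P(c_\kappa l\le\bar l)\to1$. We have
\begin{equation}\label{eq:l1}
\|\hat r-\gamma\|_{\ell^1}\le\sum_{|h|\le c_\kappa l}|\hat\gamma(h)-\gamma(h)|+4b_l,
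\end{equation}
which is $o_p(1)$ by Lemma \ref{le:res}. Consider the event $\Omega_n$ of Lemma \ref{le:reg}. Its two averages that are linear in $V$ have variance $O(1/n)$ by Lemmas \ref{le:mom}(a) and \ref{le:chol}. Lemma \ref{le:res} and Markov's inequality now give $\limsup P(\Omega_n^c)\le EV_1^4/K_0$. Since $K_0$ is arbitrary, Lemma \ref{le:reg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By \eqref{eq:l1}, $\hat\theta\to\theta$ in probability. Part (i) follows from \eqref{eq:weak} and Lemmas \ref{le:boot} and \ref{le:F}. Using Theorem \ref{th:BE} in place of \eqref{eq:weak}, and expanding $F_\theta$ in $\log\theta$, we get
\[
\Delta_n=c(\theta)|\log(\hat\theta/\theta)|+O_p\big(n^{-1/2}+n^{\vep-1}l+(\hat\theta-\theta)^2\big).
\]
Here $n^{\vep-1}l=o((l/n)^{1/2})$. Take $X=V$. Lemmas \ref{le:mom}(b) and \ref{le:res} give
\[
\hat r(0)=\gamma(0)+O_p(n^{-1/2}),\quad \sum_h\hat r(h)=H+O_p(n^{-1/2}),\quad \|H-EH\|_2\le C(l/n)^{1/2}.
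\]
Moreover $EH=\sum\kappa(h/l)\gamma(h)+O(1/n)=\sigma^2+O(b_l+1/n)$. This proves (ii).

For (iii) we use Theorem 2 of Liu and Wu \cite{LW} at frequency zero. For a centered process with four moments and $\sum\delta_4(t)<\infty$, a kernel such as ours, and $l\to\infty$ with $l=o(n)$, it states that $(n/l)^{1/2}(H-EH)\Rightarrow N(0,2\sigma^4\int\kappa^2)$. Since $\log(\hat\theta/\theta)=-(H-EH)/\sigma^2+o_p((l/n)^{1/2})$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
For the upper bound we check that the proof of Theorem \ref{th:rate}(ii) is uniform. Theorem \ref{th:BE}, Lemma \ref{le:mom} and, under $H_0$, Lemma \ref{le:res} are uniform. The autocovariances of $\mathcal P(\beta,K)$ have compact closure in $\ell^1$, and $f\ge1/K$ on this closure. Cover it by finitely many balls, each with radius half the number $\tau$ that Lemma \ref{le:reg} assigns to its center. That lemma is deterministic, so we may apply it with the center in place of the true $\gamma$. This makes Lemma \ref{le:boot} uniform as well.

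For the lower bound let $\eta_t$ be standard normal, $R=\lceil n^{1/(2\beta+1)}\rceil$, and $a=c_1(1+R)^{-\beta}$ with $0<c_1\le1/4$. Compare
\[
V_t=\eta_t\qquad\text{and}\qquad V_t=\eta_t+\frac aR\sum_{j=1}^R\eta_{t-j}.
\]
Both are in $\mathcal P(\beta,4)$, because $\|\eta_0-\eta_0'\|_4<2$ and $(1-a)^2\le f\le(1+a)^2$. For the second noise, Parseval's identity gives $\sum_h(\gamma(h)-1_{h=0})^2\le9a^2/R$. Its covariance matrix $\Sigma$ has eigenvalues in $[1/2,2]$, so the Kullback-Leibler divergence between the two samples is at most
\[
C\,\mathrm{tr}(\Sigma-I)^2\le Cna^2/R\le Cc_1^2 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$ when $c_1$ is small.

The two values of $\theta$ are $1$ and $(1+a^2/R)/(1+a)^2\le1-a$. Since $F_\theta(0)=P(\chi_1^2\le\theta)$ and $an^{1/2}\to\infty$, Theorem \ref{th:BE} shows that the two values of $P^{H_0}(T\le0)$ differ by at least $2ca_n$ for some $c>0$. No value of $\hat F(0)$ is at distance less than $ca_n$ from both. The two error probabilities therefore add up to at least $1/2$.
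\end{proof}

\begin{proof}[Proof of Theorem \ref{th:size}]
Take $X=V$, $m=\lceil\max(c_\kappa l,n^{1/(\beta+1)})\rceil$, and $K_0=EV_1^4+1$ in $\Omega_n$. Let $\cE_1$ be the event that $\cE$ holds and $\max_{0\le h\le c_\kappa l}|Y_n-Y_{n-h}|\le n^{1/2}$. Lemmas \ref{le:mom}(a) and \ref{le:smooth} give $P(\cE_1^c)\preceq\rho+l^3/n^2\preceq\rho$. On $\cE_1$, \eqref{eq:res} gives
\begin{equation}\label{eq:small}
\sum_{|h|\le c_\kappa l}|\hat\gamma(h)-\hat\gamma_V(h)|\preceq\rho,\qquad|\hat V-V|\preceq1 .
\end{equation}
By Lemma \ref{le:res}, Markov's inequality and the restriction on $l$,
\[
P\Big(\sum_{|h|\le c_\kappa l}|\hat\gamma_V(h)-\gamma(h)|>\tau/2\Big)\le C(ln^{-1/2})^{p/2}\le Cl/n .
\]
The three averages in $\Omega_n$ have variance $O(1/n)$ by Lemma \ref{le:mom}(a); for the array $V_t^4-EV_t^4$ we use $d_2(j)\le C\delta_8(j)$. In view of \eqref{eq:l1}, the event $\cE_2=\cE_1\cap\Omega_n$ satisfies $P(\cE_2^c)\preceq\rho$.

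On $\cE_2$ we have $\hat\theta-G/H\preceq\rho$ by \eqref{eq:small}, $G/H\to\theta$ uniformly, and $T-T_\circ\preceq1/n$ by \eqref{eq:T}. Since $\alpha\ne F_\theta(0)$, $q(\theta)\ne0$. By Lemma \ref{le:F}, $q$ is smooth near $\theta$, and $\partial_xF$ is bounded away from zero near $(\theta,q(\theta))$. The second bound of Lemma \ref{le:reg} thus gives a non-random $\zeta\preceq\rho$ such that, on $\cE_2$, $|T-T_\circ|\le\zeta$ and
\[
P^*(T^*\le q(G/H)-\zeta)<\alpha<P^*(T^*\le q(G/H)+\zeta).
\]
Consequently, within $\cE_2$,
\[
\{T_\circ\le q(G/H)-2\zeta\}\subset\{\text{reject}\}\subset\{T_\circ\le q(G/H)+2\zeta\}.
\]
Lemma \ref{le:prob}(a), with $x(u)=q(u_1/u_2)\pm2\zeta$, gives $P(\text{reject})-F_\theta(q(EG/EH))\preceq\rho$. Finally, $EG/EH=\theta_l+O(1/n)$ and $\theta_l=\theta+O(b_l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
For any non-random $l_0=o(n^{1/2})$, Lemma \ref{le:res} gives
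\[
\max_{1\le k\le K_n}|\hat\gamma(l_0+k)-\gamma(l_0+k)|=O_p((K_n/n)^{1/2})=o_p((\log n/n)^{1/2}).
\]
Since $h\gamma(h)\to0$, we can choose such an $l_0\ge1$ with $\sup_{h>l_0}|\gamma(h)|\le n^{-1/2}$. Then $P(l\le l_0)\to1$. If $\gamma(h)\ne0$ for a fixed $h$, then $P(l\ge h)\to1$, because eventually $K_n\ge h$. Hence Condition \ref{C} holds. If $h_0$ is the last lag with $\gamma(h_0)\neq0$, the same argument gives $P(l=\max(h_0,1))\to1$, and Theorem \ref{th:rate}(ii) applies to this fixed bandwidth.
\end{proof}

The first lemma collects standard bounds in the style of \cite{Wu,LW}. By Burkholder's inequality, any function $Q\in L^p$ of the innovations, $p\ge2$, satisfies
\begin{equation}\label{eq:burk}
\|Q-E_IQ\|_p^2\le C\sum_{i\in I}\|Q-E_{\{i\}}Q\|_p^2 .
\end{equation}
\begin{Lemma}\label{le:mom}
Let $X,X'$ be arrays in the same innovations with $\Theta_p(-1)\le K_1$, $p\ge2$.
\begin{itemize}
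\item[(a)] $\|\sum_tc_t(X_t-X_t^{(j)})\|_p\le C\Theta_p(j)|c|$ for $j\ge-1$.
\item[(b)] Let $p\ge4$, and let $(c_{st})_{s,t\in I}$ have entries bounded by one, at most $R$ of them non-zero in each row and column. Then $Q=\sum c_{st}X_sX_t'$ satisfies $\|Q-EQ\|_{p/2}\le C(R|I|)^{1/2}$.
\item[(c)] If $p=4$, replacing $X$ by $X^{(j)}$ changes each of $Z,S,D,U$ by at most $C\Theta(j)$ in $L^2$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) For fixed $i>j$, the variables $X_t^{(i)}-X_t^{(i-1)}$ are reverse martingale differences in $t$, with $L^p$ norms at most $d_p(i)$. Apply Burkholder's inequality and sum over $i$.

(b) By (a) and H\"older's inequality, resampling $\eta_i$ changes $Q$ by at most $CR^{1/2}\sum_{t\in I}(d_p+d_p')(t-i)$ in $L^{p/2}$. The squares of these bounds sum to at most $CR|I|$. Use \eqref{eq:burk}.

(c) For $Z,S,D,G$, use (a) and H\"older's inequality. For $H$, cut the indices into $O(n/l)$ intervals of length $\lceil c_\kappa l\rceil$, so that only equal or adjacent intervals interact. A Lipschitz kernel with compact support has an integrable Fourier transform. Each interaction is therefore a mixture of products $(\sum e^{\ii\omega s/l}X_s)(\sum e^{-\ii\omega t/l}X_t)$, and by (a) it changes by at most $Cl\Theta(j)$ in $L^2$.
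\end{proof}

\begin{Lemma}\label{le:F}
The vector $(W(1),J)$ has a density $p_0$ in the Schwartz class. The function $F_\theta$ is continuous, and $F_\theta(0)=P(\chi_1^2\le\theta)$. On $x\ne0$, every derivative of $F_\theta(x)$ in $(\log\theta,\log|x|)$ is bounded, and $\partial_xF_\theta(x)>0$.
\end{Lemma}
\begin{proof}
With $\lambda_j=((j-1/2)\pi)^{-2}$, the Karhunen-Lo\`eve expansion gives
\[
|Ee^{\ii sW(1)+\ii yJ}|=\prod_{j\ge1}(1+4y^2\lambda_j^2)^{-1/4}\exp\Big(-\frac{s^2\lambda_j}{1+4y^2\lambda_j^2}\Big).
\]
This decays faster than any power of $|(s,y)|$. All moments are finite, so all derivatives of the characteristic function are bounded. By interpolation they also decay rapidly. Thus $p_0$ is a Schwartz function, and $F_\theta$ is continuous.

For $x\ne0$, $F_\theta(x)$ is the probability that $(\theta^{-1/2}W(1),|x|^{1/\iota}\theta^{-1}J)$ lies in the set $\{(a,b):a^2-1\le2\,\mathrm{sign}(x)b^\iota\}$. The derivatives of a dilated Schwartz density with respect to the logarithms of the scales have finite $L^1$ norms that do not depend on the scales. This gives the bounds.

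Given $W(1)=a$, expansion in the sine basis writes $J$ as a sum of squares of independent non-degenerate normal variables. The first square has a density bounded below on each interval $(0,b]$, and the sum of the others is arbitrarily small with positive probability. So for almost every $a$, $p_0(a,b)>0$ for all $b>0$. Now $F_\theta(x)$ for $x<0$, and $1-F_\theta(x)$ for $x>0$, have the form $P(J\le|x|^{-1/\iota}w(W(1)))$, where $w\ge0$ is positive on an interval. Differentiation gives $\partial_xF_\theta>0$.
\end{proof}

The next proof uses Stein-Slepian interpolation. That evenness removes the term of order $\rho^{1/2}$ is a classical idea for independent summands; see \cite{Go,BG}.
\begin{Lemma}\label{le:smooth}
Let $X$ be regular. Let $\varphi(a,b,u)$ be tame, even in $a$, and zero for $b\ge2\nu$. Then
\[
E\varphi(S,D,U)-E\varphi(S_0,D_0,EU)\preceq\rho .
\]
In particular, $P(\cE^c)\preceq\rho$.
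\end{Lemma}
\begin{proof}
Since $\Theta(m)\le K_1\rho$, Lemma \ref{le:mom}(c) lets us replace $X$ by $X^{(m)}$. Put $\Phi(z,u)=\varphi(z(1),\int z^2,EU+u)$. This function is even in $z$, and its Fr\'echet derivatives up to order seven are $\preceq1$.

Cut time into $O(1/\rho)$ blocks of length $2m$, assigning $X_sX_t$ to the block of $\max(s,t)$. Then $Z=\sum Z_j$ and $U-EU=\sum U_j$, where $(Z_j,U_j)$ is centered and depends only on the innovations in blocks $j-1$ and $j$. By Lemma \ref{le:mom}, $\|\,|Z_j|\,\|_4\le C\rho^{1/2}$ and $\|\,|U_j|\,\|_2\le C\rho$. For fixed $j$ let
\[
R_i=Z-\sum_{|j'-j|\le i}Z_{j'},\qquad B_1=Z-R_1,\qquad B_2=R_1-R_2 .
\]
Then $R_1$ is independent of $(Z_j,U_j)$, $R_2$ of $(Z_j,U_j,B_1)$, and $R_3$ of $(Z_j,B_1,B_2)$.

\emph{Step 1: Gaussian approximation of $Z$.} Let $w$ map the Hilbert space to linear forms, with its first three derivatives $\preceq1$. Taylor's formula gives
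\[
Ew(Z)[Z_j]-Ew'(R_2)[Z_j,B_1]-Ew''(R_3)[Z_j,B_1,\tfrac12B_1+B_2]\preceq\rho^2 .
\]
The last two expectations factor by independence. We have $\|Ew''(R_3)-Ew''(Z)\|\preceq\rho^{1/2}$. Also $\|Ew'(R_2)-Ew'(Z)\|\preceq\rho$, because the linear term may be evaluated at $R_3$, where it has mean zero. Let $\bar Z$ be an independent copy of $Z$. Summing over $j$ yields
\begin{equation}\label{eq:stein}
Ew(Z)[Z]-Ew'(Z)[\bar Z,\bar Z]\preceq\rho^{1/2}\|Ew''(Z)\|+\rho .
\end{equation}
Let $\Gamma$ be an independent centered Gaussian element with the covariance of $Z$, and let $Z_\omega=Z\sin\omega+\Gamma\cos\omega$ for $0\le\omega\le\pi/2$. Let $\Psi$ have its first four derivatives $\preceq1$. Apply \eqref{eq:stein} to $w(z)=E\Psi'(z\sin\omega+\Gamma\cos\omega)$, and integrate by parts in $\Gamma$. The second order terms cancel, leaving
\begin{equation}\label{eq:slep}
\frac{d}{d\omega}E\Psi(Z_\omega)\preceq\rho^{1/2}\|E\Psi'''(Z_\omega)\|+\rho .
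\end{equation}
If $\Psi$ is odd, then $E\Psi(\Gamma)=0$, so $E\Psi(Z_\omega)\preceq\rho^{1/2}$. Applied to directional derivatives of $\Phi$, this gives
\begin{equation}\label{eq:odd}
\|E\partial_z^3\Phi(Z_\omega,0)\|+\|E\partial_z\partial_u\Phi(Z,0)\|\preceq\rho^{1/2}.
\end{equation}
A second use of \eqref{eq:slep} now gives $E\Phi(Z,0)-E\Phi(\Gamma,0)\preceq\rho$.

\emph{Step 2: removal of $U$.} Since $E|U-EU|^2\le C\rho$,
\[
E\Phi(Z,U-EU)-E\Phi(Z,0)-\sum_jE\partial_u\Phi(Z,0)[U_j]\preceq\rho .
\]
Expanding at $R_1$, the $j$th summand is $E\partial_z\partial_u\Phi(R_2,0)[U_j,B_1]$ up to an error $\preceq\rho^2$. This expectation factors. It is $\preceq\rho^{1/2}\rho^{3/2}$ by \eqref{eq:odd} and $E|Z-R_2|\le C\rho^{1/2}$. So the sum is $\preceq\rho$.

\emph{Step 3: from $\Gamma$ to $\sigma_rW$.} By (R2) and Lemma \ref{le:mom}(a), the covariance kernel of $\Gamma$ is uniformly within $C\rho$ of $\sigma_r^2\min(v,v')$. The form $\partial_z^2\Phi(z,0)[y,y]$ is a combination of $y(1)^2$, $y(1)\int zy$, $(\int zy)^2$ and $\int y^2$. Its coefficients are $\preceq1$ and vanish when $\int z^2>2\nu$. Gaussian interpolation therefore gives $E\Phi(\Gamma,0)-E\Phi(\sigma_rW,0)\preceq\rho$.

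For the last claim, take a tame cutoff, even in $a$, that lies between zero and the indicator of the set defining $\cE$, and equals one when $|a|\le\nu/2$, $2/\nu\le b\le\nu/2$ and $u=EU$. Since $p_0$ is a Schwartz function vanishing for $b\le0$, $(S_0,D_0)$ leaves this region with probability $O(1/n)$.
\end{proof}

\begin{Lemma}\label{le:prob}
Let $X$ be regular and $F=F_{r(0)/\sigma_r^2}$.
\begin{itemize}
\item[(a)] Let $x(u)$ be a real function without zeros on the ball $|u-EU|\le2/\nu$, such that $1/x(u)$ is tame. Then $P(\cE,\ T_\circ\le x(U))-F(x(EU))\preceq\rho$.
\item[(b)] For constants $|x|\le\nu^{-4}$, $|P(\cE,\ T_\circ\le x)-F(x)|\le Cn^{-1/2}+C\nu^A\rho$.
\item[(c)] $\sup_x|P(T\le x)-F(x)|\le Cn^{-1/2}+C\nu^A\rho$. For fixed $x_0>0$, the supremum over $|x|\ge x_0$ is $\preceq\rho$.
\end{itemize}
\end{Lemma}
\begin{proof}
We describe each event through one real variable $\Xi$.

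In case (a), let $y(a,u)=(a^2-u_1)/(2x(u)u_1^{1-\iota})$. Using a cutoff at scale $1/\nu$, choose a smooth $\varpi$ with $\varpi(y)=y^{1/\iota}$ for $y\ge1/\nu$ and $0\le\varpi(y)\le1/\nu$ otherwise. Let $\psi(a,u)$ be $\varpi(y(a,u))$ times a tame cutoff that is even in $a$, equals one on $\{|a|\le\nu,\ |u-EU|\le1/\nu\}$, and is supported inside the set with both radii doubled. Then $\psi$ is tame. Put
\begin{equation}\label{eq:Xa}
\Xi=D-\psi(S,U).
\end{equation}
On $\cE$, $T_\circ\le x(U)$ is equivalent to $\Xi\le0$ if $x<0$, and to $\Xi\ge0$ if $x>0$.

Let $\chi$ be a smooth cutoff equal to one on $[1/\nu,\nu]$, supported in $[1/(2\nu),2\nu]$, with $|\chi^{(j)}|\le C_j\nu^j$. In case (b), let $\bar g$ be a smooth function of $g$, with bounded derivatives and values in $[r(0)/4,2r(0)]$, that equals $g$ when $|g-r(0)|\le r(0)/2$. With an independent random sign $e_0$, put
\begin{equation}\label{eq:Xb}
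\psi(b,g)=\{\bar g+2x\chi(b)b^\iota\bar g^{1-\iota}\}^{1/2},\qquad \Xi=e_0S-\psi(D,G).
\end{equation}
On $\cE$, $T_\circ\le x$ is equivalent to $|S|\le\psi(D,G)$, and the latter event has probability $2P(\Xi\le0)-1$. Since $|x|\le\nu^{-4}$,
\begin{equation}\label{eq:psi}
|\partial_b\psi|\le C\nu^{-2},\qquad|\partial_g\psi|\le C,\qquad\|\psi^{(j)}\|\le C_j\nu^j\quad(j\ge2).
\end{equation}

In both cases, define $\Xi_0$ by substituting $(S_0,D_0,EU)$ for $(S,D,U)$. The same equivalences link $\Xi_0$ to $F$, outside an event of probability $O(1/n)$. Let $s_n=n$ in case (a) and $s_n=c_0n^{1/2}$ in case (b), with $c_0$ from Lemma \ref{le:high}. It suffices to prove
\begin{equation}\label{eq:goal}
\sup_y|P(\Xi\le y)-P(\Xi_0\le y)|\le C/s_n+C\nu^A\rho .
\end{equation}
If $p_r$ is the density of $(S_0,D_0)$, the density of $\Xi_0$ is $\int p_r(a,y+\psi(a,EU))\,da$ or $\int p_r(y+\psi(b,r(0)),b)\,db$. It is bounded, and each of its derivatives is bounded in $L^1$, uniformly in $\psi$. Hence $|Ee^{\ii s\Xi_0}|\le C/n$ for $|s|\ge\nu^5$.

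Let $m_1=\lfloor n/\nu\rfloor$, and let $\tilde\Xi$ be computed from $X^{(m_1)}$ with the same $\psi$. By Lemma \ref{le:mom}(c) and $\beta>1$,
\begin{equation}\label{eq:tilde}
E|\Xi-\tilde\Xi|\preceq n^{-\beta}\le\rho^2 .
\end{equation}
For $|s|\le\nu^5$, apply Lemma \ref{le:smooth} to $\chi(b)e^{\ii s(b-\psi)}$ in case (a), and to $\chi(b)\cos(sa)e^{-\ii s\psi}$ in case (b). Removing the factor $\chi$ costs at most $P(\cE^c)+O(1/n)$. Together with \eqref{eq:tilde} and $E|\tilde\Xi|+E|\Xi_0|\preceq1$, this gives
\[
Ee^{\ii s\tilde\Xi}-Ee^{\ii s\Xi_0}\preceq\min(\rho,|s|).
\]
For $\nu^5\le|s|\le s_n$, the difference is $O(1/n)$ by Lemma \ref{le:high}. Esseen's smoothing inequality gives \eqref{eq:goal} for $\tilde\Xi$. By \eqref{eq:tilde}, $P(|\Xi-\tilde\Xi|>\rho)\preceq\rho$. As $\Xi_0$ has a bounded density, \eqref{eq:goal} follows for $\Xi$.

For (c), note that (a) applies uniformly to constants $|x|\ge\nu^{-4}$. On $\cE$, \eqref{eq:T} gives $T=T_\circ(1+O(\nu^A/n))$. By Lemma \ref{le:F}, multiplying $x$ by such a factor changes $F(x)$ by $O(\nu^A/n)$.
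\end{proof}

The next lemma takes the place of Cram\'er's condition. Conditioning on separated groups of innovations follows \cite{J16}, and symmetrization of quadratic forms goes back to \cite{Go,BG}. The operator bound in Step 2 is of the kind known for Harper's operator \cite{BVZ}.
\begin{Lemma}\label{le:high}
Let $X$ be regular, and let $\tilde\Xi$ be \eqref{eq:Xa} or \eqref{eq:Xb} computed from $X^{(m_1)}$, $m_1=\lfloor n/\nu\rfloor$. There is $c_0>0$ such that $|Ee^{\ii s\tilde\Xi}|\le C/n$ for $\nu^5\le|s|\le n$ in the first case, and for $\nu^5\le|s|\le c_0n^{1/2}$ in the second.
\end{Lemma}
\begin{proof}
We have $\|\Pi_i\sum_t(X_t-X_t^{(m_1)})\|_2\le Cm_1\Theta(m_1)\to0$. So (R3) holds for $X^{(m_1)}$ with the bound $1/(2K_1)$. In the rest of the proof, $Z,S,D,U$ are computed from $X^{(m_1)}$.

\emph{Step 1: random signs.} Let $k=\lceil\log^2n\rceil$. For an integer $1\le M\le m_1$ chosen later, put $\mu=(M/n)^{1/2}$ and
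\[
v_j=\frac14+\frac j{8k},\qquad I_j=(nv_j,nv_j+M]\cap\mathbb Z,\qquad j=1,\dots,2k .
\]
Generate the innovations in $I_j$ by drawing two independent copies and selecting one with an independent random sign $e_j$. The gaps between these windows exceed $5m_1$, while each summand of $Z$ or $U$ involves at most $2m_1+1$ consecutive innovations. Therefore $Z$ and $U$ are affine in the signs. Write
\[
Z=z_0+\sum_je_jw_j,\qquad G=g_0+\sum_je_jg_j,\qquad a_j=w_j(1),\qquad y_j=\int_0^1w_j .
\]
The coefficients are independent of the signs. The pairs $(w_j,g_j)$, $j\ge1$, are independent of each other, as they involve disjoint sets of innovations. Also $w_j(v)=0$ for $v\le v_j$, and $w_j(v)=a_j$ for $v\ge v_j+2/\nu$. In particular,
\begin{equation}\label{eq:cross}
\int_0^1w_iw_j=a_iy_j\qquad(i<j).
\end{equation}
By \eqref{eq:burk}, $\sup_v\|w_j(v)\|_4\le C\mu$ and $\|g_j\|_2\le C\mu n^{-1/2}$. Hence $\|y_j-(1-v_j)a_j\|_4\le C\mu/\nu$. Since $\Pi_iE_{I_j}=0$ for $i\in I_j$, (R3) gives
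\[
Ea_j^2=\tfrac12\|S-E_{I_j}S\|_2^2\ge\tfrac12\sum_{i\in I_j}\|\Pi_iS\|_2^2\ge c\mu^2 .
\]
Call $j$ good if
\[
c_0\mu\le|a_j|\le|w_j|\le\mu/c_0,\qquad|y_j-(1-v_j)a_j|\le\mu\nu^{-1/2},\qquad|g_j|\le\mu n^{-1/4}.
\]
By the Paley-Zygmund and Markov inequalities, there is $c_0\in(0,1)$, not depending on $M$, for which each $j$ is good with probability at least $c$. Call a pair $(2i-1,2i)$ good if both members are good. Outside an event of probability $e^{-ck}$, at least $ck$ pairs are good. Note that $e^{-ck}$ is smaller than any power of $1/n$.

Assume this many good pairs, and condition on everything except their signs. Absorb the other signs into $z_0$ and $g_0$. From now on $j$ ranges over the $k'\ge ck$ members of good pairs, and $E_e$ averages over their signs.

\emph{Step 2: the case \eqref{eq:Xa}.} The function $e^{-\ii s\psi}-1$ has at most three variables, and its Sobolev $H^2$ norm is $\preceq n^2$. Its Fourier transform thus has $L^1$ norm at most $Cn^3$. So it suffices to bound $E_e\exp(\ii sD+\ii\omega\cdot(S,U))$ by $Ce^{-ck}$, uniformly in $\omega$. By \eqref{eq:cross}, its modulus is $|Q(0)|$, where for some real numbers $\lambda_j$
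\[
Q(z)=E_e\exp\Big[\ii\sum_je_j\Big\{\lambda_j+2sy_j\Big(z+\sum_{i<j}e_ia_i\Big)\Big\}\Big],\qquad z\in\mathbb R .
\]
Choose $M=\lceil c_0^2kn/(4|s|)\rceil$, so that $c_0^2k/2\le2|s|\mu^2\le c_0^2k$. For a good pair $(i,j)$,
\[
a_iy_j-a_jy_i=-\frac{a_ia_j}{8k}+O(\mu^2\nu^{-1/2}).
\]
Hence $\vartheta=2s(a_iy_j-a_jy_i)$ satisfies $c_0^4/32\le|\vartheta|\le1/4$.

On $L^2(\mathbb R)$ define unitary operators $\mathsf A_j$ and contractions $\mathsf B_j$ by
\[
(\mathsf A_jh)(z)=e^{\ii\{\lambda_j+2sy_j(z+a_j/2)\}}h(z+a_j),\qquad\mathsf B_j=(\mathsf A_j+\mathsf A_j^{-1})/2 .
\]
Then $\mathsf A_i\mathsf A_j=e^{\ii\vartheta}\mathsf A_j\mathsf A_i$. Let $\|h\|=1$ and $h_1=\mathsf B_jh$. The parallelogram law, and the fact that $\mathsf B_j$ commutes with $\mathsf A_j$, give
\[
4(1-\|\mathsf B_ih_1\|^2)=\|\mathsf A_j^2h-h\|^2+\|\mathsf A_i^2h_1-h_1\|^2\ge\|\mathsf A_j^2h_1-h_1\|^2+\|\mathsf A_i^2h_1-h_1\|^2 .
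\]
On the other hand,
\[
|e^{4\ii\vartheta}-1|\,\|h_1\|=\|(\mathsf A_i^2\mathsf A_j^2-\mathsf A_j^2\mathsf A_i^2)h_1\|\le2\|\mathsf A_j^2h_1-h_1\|+2\|\mathsf A_i^2h_1-h_1\| .
\]
As $\|h_1\|\ge\|\mathsf B_ih_1\|$, we obtain $\|\mathsf B_i\mathsf B_j\|^2\le(1+|e^{4\ii\vartheta}-1|^2/32)^{-1}\le1-c$. The product $\mathsf B$ of all the $\mathsf B_j$, in increasing order, therefore has norm at most $e^{-ck}$.

Let $\Lambda=\sum|a_j|$. On $[0,\Lambda]$, $Q$ equals $\mathsf B1_{[-2\Lambda,2\Lambda]}$ up to a constant factor of modulus one. So $\int_0^\Lambda|Q|^2\le4\Lambda e^{-2ck}$. Also $\Lambda\sup|Q'|\le2\Lambda|s|\sum|y_j|\le Ck^3$. Therefore
\[
|Q(0)|^2\le\frac1\Lambda\int_0^\Lambda|Q|^2+2\int_0^\Lambda|QQ'|\le Ck^3e^{-ck},
\]
which is the required bound with a smaller $c$.

\emph{Step 3: the case \eqref{eq:Xb}.} Choose $M=\lfloor c_0^2n/s^2\rfloor$. Then $c_0/2\le|s|\mu\le c_0$, so $c_0^2/2\le|sa_j|\le1$ and $|\cos(sa_j)|\le c_2:=\cos(c_0^2/2)<1$.

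For a polynomial in the signs, let $\|\cdot\|_w$ be the sum of the absolute coefficients of its multilinear form. This norm is submultiplicative and dominates the supremum norm. Put $b_0=\int z_0^2$. If $b_0>4\nu$, then $D>2\nu$ for all signs, and we may replace $D$ by $b_0$ in $\psi(D,G)$. Otherwise $\|D-b_0\|_w\le Ck\mu\nu^{1/2}$. In both cases $\|G-g_0\|_w\le2k\mu n^{-1/4}$.

Expand $s\psi(D,G)$ at $(b_0,g_0)$ and use \eqref{eq:psi}. The linear term has norm at most $Ck(\nu^{-3/2}+n^{-1/4})$. For $i\ge2$, the norm of the term of order $i$, and the modulus of the remainder of order $i$, are at most
\[
C_i|s|(k\mu\nu^{3/2})^i\le C_i|s|(\nu^2/|s|)^i\le C_i\nu^{5-3i}.
\]
Fix $N$ with $\nu^{5-3N}\le1/n$. Then $s\psi(D,G)$ equals a constant plus $P_N(e)+O(1/n)$, where $P_N$ has degree at most $2N$ and $\|P_N\|_w\le1$. Each monomial of $P_N^i$ omits at least $k'-2Ni$ signs, and each omitted sign contributes a factor $\cos(sa_j)$ below. Hence
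\[
\Big|E_e\exp\Big(\pm\ii s\sum_je_ja_j-\ii P_N\Big)\Big|\le\sum_{i\ge0}\frac{c_2^{k'-2Ni}}{i!}=c_2^{k'}\exp(c_2^{-2N})\le C/n .\qedhere
\]
\end{proof}

It remains to show that the bootstrap noise is regular. For $n\times n$ matrices let $\|B\|_*=\sum_h\max_{s-t=h}|B_{st}|$. This norm is submultiplicative, is invariant under transposition, and dominates every $\ell^p$ operator norm. For an even sequence $r$, let $\Sigma_r=[r(s-t)]_{s,t=1}^n$, with lower Cholesky factor $L_r$. Let $\one$ be the vector of ones.
\begin{Lemma}\label{le:chol}
Let $\gamma\in\ell^1$ be even with $\min f>0$. There are $\tau_0,C,n_0$, depending only on $\gamma$, with the following property. If $n\ge n_0$ and $\|r-\gamma\|_{\ell^1}\le\tau_0$, then $\Sigma_r$ is positive definite,
\[
\|L_r\|_*+\|L_r^{-1}\|_*\le C,\qquad\|L_r^{-1}-L_\gamma^{-1}\|_*\le C\|r-\gamma\|_{\ell^1},
\]
and $(L_r'\one)_i\ge1/C$ for $n/4\le i\le3n/4$.
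\end{Lemma}
\begin{proof}
Baxter's theorem \cite{Bax} states that if $\gamma\in\ell^1$ and $\min f>0$, the partial autocorrelations $\pi_j\in(-1,1)$ are absolutely summable. Let $a_{j,h}$ be the prediction error filter of order $j$, with $a_{j,0}=1$ and $a_{j,h}=0$ outside $0\le h\le j$. The Durbin-Levinson recursion gives
\[
a_{j,h}=a_{j-1,h}-\pi_ja_{j-1,j-h},\qquad (L_\gamma^{-1})_{j+1,j+1-h}=a_{j,h}\Big\{\gamma(0)\prod_{i\le j}(1-\pi_i^2)\Big\}^{-1/2}.
\]
Thus $\sum_h|a_{j,h}|\le\prod(1+|\pi_i|)\le C$, and then $\sum_h\sup_j|a_{j,h}|\le1+C\sum|\pi_j|$. This bounds $\|L_\gamma^{-1}\|_*$, and also $\|L_\gamma\|_*$, since $L_\gamma=\Sigma_\gamma(L_\gamma^{-1})'$.

As $\sum_ha_{j,h}=\prod_{i\le j}(1-\pi_i)$, the row sums of $L_\gamma^{-1}$ are bounded below by a positive constant. The entries $(\Sigma_\gamma\one)_t$ are bounded, and tend to $f(0)$ uniformly for $n/8\le t\le3n/4$. Since $L_\gamma'\one=L_\gamma^{-1}\Sigma_\gamma\one$ and $\sup_j|a_{j,h}|$ is summable, the last claim holds for $r=\gamma$.

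For general $r$, put $B=L_\gamma^{-1}(\Sigma_r-\Sigma_\gamma)(L_\gamma^{-1})'$. Then $\|B\|_*\le C\|r-\gamma\|_{\ell^1}\le1/8$ for small $\tau_0$. Let $\mathrm{low}(\cdot)$ keep the strictly lower triangle and half the diagonal. The map $N\mapsto\mathrm{low}(B-NN')$ is a contraction of the ball $\|N\|_*\le2\|B\|_*$. Its fixed point satisfies $(I+N)(I+N)'=I+B$. So $L_r=L_\gamma(I+N)$, and all claims follow for small $\tau_0$.
\end{proof}

\begin{Lemma}\label{le:reg}
Let $\gamma$ be as in Lemma \ref{le:chol}. There is $\tau>0$, depending only on $\gamma$, with the following property. For $K_0>0$, let $\Omega_n$ be the event that $l\le n^{1/2}$ and
\[
\|\hat r-\gamma\|_{\ell^1}\le\tau,\quad|\hat V-V|\le n^{1/4},\quad\frac{|\one'V|}n+\frac{|\one'L_\gamma^{-1}V|}n\le\tau,\quad\frac1n\sum_tV_t^4\le K_0 .
\]
For all $\vep,x_0>0$ there is a non-random $C$ such that, on $\Omega_n$ and for large $n$,
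\[
\sup_x|P^*(T^*\le x)-F_{\hat\theta}(x)|\le C(n^{-1/2}+n^{\vep-1}l),\qquad
\sup_{|x|\ge x_0}|P^*(T^*\le x)-F_{\hat\theta}(x)|\le Cn^{\vep-1}l .
\]
\end{Lemma}
\begin{proof}
Take $\tau\le\tau_0$. On $\Omega_n$ the eigenvalues of $\Sigma_{\hat r}$ are bounded away from zero. So the correction in Step 1 of Algorithm \ref{alg} is inactive, and $\hat L=L_{\hat r}$.

We have $|\hat V|^2=n\hat r(0)$ and $|\check V-V|\le2\tau n^{1/2}$. For small $\tau$, both $|V|$ and $|\check V|$ are thus of exact order $n^{1/2}$, and $|\hat\xi|\ge cn^{1/2}$. Moreover
\[
\frac{|\one'\hat\xi|}n\le\tau+n^{-1/2}\big(\|\hat L^{-1}-L_\gamma^{-1}\|_*|V|+\|\hat L^{-1}\|_*|\check V-V|\big)\le C\tau .
\]
These constants depend only on $\gamma$. For small $\tau$, the empirical variance of $\hat\xi$ is therefore bounded below. Next,
\[
\|\hat\xi\|_{\ell^4}\le C\|\check V\|_{\ell^4}\le C(\|V\|_{\ell^4}+|\hat V-V|)\le C(K_0^{1/4}+1)n^{1/4}.
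\]
Hence $E^*\xi_1^{*4}$ is bounded.

The Cholesky factor of a band matrix has the same band, so the array $V^*=\hat L\xi^*$ has $\Theta(j)=0$ for $j\ge c_\kappa l$. It also has $\Theta(-1)\le C\|\hat L\|_*$, covariance sequence $\hat r$, and $\Pi_i\sum_tV_t^*=(\hat L'\one)_i\xi_i^*$. By Lemma \ref{le:chol}, under $P^*$ it is regular for any exponent $\beta'>1$, with $m=\lceil\max(c_\kappa l,n^{1/(\beta'+1)})\rceil$ and a non-random $K_1$. Apply Lemma \ref{le:prob}(c) with $\beta'$ large.
\end{proof}

\begin{Lemma}\label{le:res}
Let Assumption \ref{A1} hold, let $\hat\gamma_V$ be the sample autocovariance of $V$, and let $\bar l=O(n^{1/2})$ be non-random. Under $H_0$ and under $H_1$,
\[
\sum_{|h|\le\bar l}|\hat\gamma(h)-\hat\gamma_V(h)|=O_p(n^{-1/2}),\qquad|\hat V-V|=O_p(1).
\]
Under $H_0$ these bounds are uniform over $\mathcal P(\beta,K)$. If $p\ge4$ and $\sum\delta_p(t)<\infty$, then $\|\hat\gamma_V(h)-\gamma(h)\|_{p/2}\le Cn^{-1/2}$ for $|h|\le\bar l$.
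\end{Lemma}
\begin{proof}
The last claim follows from Lemma \ref{le:mom}(b), the bias being $|h\gamma(h)|/n$ in modulus. For $h\ge0$ we have $\hat\gamma(h)-\hat\gamma_V(h)=-(\hat\phi-\phi)A_h+(\hat\phi-\phi)^2B_h$, where
\[
A_h=\frac1n\sum_{t=h+1}^n(Y_{t-1}V_{t-h}+V_tY_{t-h-1}),\qquad B_h=\frac1n\sum_{t=h+1}^nY_{t-1}Y_{t-h-1}.
\]
Also $|\hat V-V|^2=n(\hat\phi-\phi)^2B_0$.

Under $H_1$, $Y_t=\sum_j\phi^jV_{t-j}$ has summable dependence measure, so the covariances involved are summable. Lemma \ref{le:mom}(b) gives $\hat\phi-\phi=O_p(n^{-1/2})$ and $\sum_{h\le\bar l}E(|A_h|+|B_h|)\le C(1+\bar ln^{-1/2})$. The claims follow.

Under $H_0$, summing the increments of $Y_tY_{t-h}$ gives $A_h=Y_nY_{n-h}/n-\hat\gamma_V(h)$. Further, $|B_h|\le nD$ and $|\hat\gamma_V(h)|\le G$. With $T_1=n(\hat\phi-1)=(S^2-G)/(2D)$,
\begin{equation}\label{eq:res}
n|\hat\gamma(h)-\hat\gamma_V(h)|\le|T_1|\big(n^{-1/2}|SY_{n-h}|+G\big)+T_1^2D,\qquad|\hat V-V|^2=T_1^2D .
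\end{equation}
Here $S,G,D,1/D$ are $O_p(1)$ and $E|Y_{n-h}|\le Cn^{1/2}$. Summing over $h$ gives the claims. Over $\mathcal P(\beta,K)$ the moment bounds are uniform by Lemma \ref{le:mom}, and $1/D$ is uniformly tight by Lemma \ref{le:smooth}, applied to a fixed cutoff near $b=0$.
\end{proof}

\end{document}
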